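# Overlapping Communities Make Convex-Concave De-anonymization Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary holding two sampled copies of a social network can try to re-identify its users by minimizing a weighted count of mismatched edges. Fu, Wu, Hu, Fu and Wang proposed a convex-concave homotopy for this task and observed that it works far better when communities overlap. We give a recovery guarantee for a homotopy of this kind and identify what overlap contributes.

Let the edge probabilities lie in $[p,0.9]$ and let the sampling probabilities be $s_1,s_2$. Suppose that $nps_1s_2\ge C\log n$ and that an average user belongs to at least $\log\frac1{s_1s_2}+C$ communities. Then a Frank–Wolfe homotopy returns the true mapping in polynomial time, without seeds, with high probability. The first condition is information-theoretically necessary up to its constant. The second asks for only boundedly many communities at any fixed noise level. We also show that the relaxed objective has a single direction of negative curvature, and that all its spurious stationary points lie near the barycenter of the feasible region.

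## I. Introduction

Deleting names from a social network does not protect its users when a related network with names is available [2]. In the standard framework [3], a published network $G_1$ and an auxiliary network $G_2$ keep the edges of an underlying network $G$ independently, with probabilities $s_1$ and $s_2$. The adversary must find the hidden correspondence between their nodes.

Fu et al. [1] studied this task when users belong to several known communities. They replaced the minimum mean square error (MMSE) estimator by a weighted-edge matching problem (WEMP). They attacked WEMP with a convex-concave based de-anonymization algorithm (CBDA), which relaxes permutations to doubly stochastic matrices and gradually makes the objective concave. Three questions remain.

- **(i) Analytically,** nothing is known about the local minima met on the way.
- **(ii) Algorithmically,** the convergence argument in [1] does not show that the limit is a global optimum. No such statement can hold for all inputs unless P = NP, because WEMP contains the Hamiltonian cycle problem.
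- **(iii) Structurally,** the observed benefit of overlap to the algorithm has no explanation.

**Main result.** *Let every user join community $q$ independently with probability $\beta_q\le 1/2$, and let all edge probabilities lie in $[p,0.9]$. There is an absolute constant $C$ such that, if*
$$nps_1s_2\ge C\log n\qquad\text{and}\qquad \sum_q\beta_q\ge\log\frac1{s_1s_2}+C,$$
*then with probability $1-O(1/n)$ Algorithm 1 returns the true mapping in polynomial time. This mapping is also the unique minimizer of WEMP and the unique MMSE estimate.*

All parameters may depend on $n$, and $s_1s_2$ may tend to zero. Our contributions answer the three questions in turn.

1. **Analytically,** we show that on community-preserving matrices the relaxed objective is strongly convex in every direction but one, which points at the true mapping (Theorem 1 and Corollary 1). We then locate all its stationary points (Theorem 2).
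2. **Algorithmically,** we prove that the homotopy follows this direction to the truth (Theorem 3). Projected gradient descent gets there in $O(\log n)$ iterations (Theorem 4).
3. **Structurally,** we show that this geometry needs on the order of $1/(s_1s_2)$ distinct membership patterns (Proposition 1). Disjoint communities supply one pattern each, while $Q$ overlapping communities supply up to $2^Q$.

Algorithm 1 is a variant of CBDA. Its main change is to replace one linear term of the objective by a tiny random one. Theorem 2 also covers the objective with that term kept, but we do not prove that the homotopy succeeds on it.

## II. Related Works

The information-theoretic side of seedless de-anonymization is well developed [3]–[6]. The weights of WEMP come from the posterior computed by Onaran et al. [4]. Isolated nodes in the intersection of the two networks prevent exact recovery unless $nps_1s_2$ is at least of order $\log n$, even when boundedly many communities are known [5].

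Convex-concave path following is due to Zaslavskiy, Bach and Vert [7], and Dym [8] analyzed it for isomorphic graphs. For noisy graphs, Lyzinski et al. [9] showed that the indefinite relaxation has the right global optimum, without showing how to find it. The guarantees for tractable relaxations require vanishing noise. The spectral relaxation of Fan et al. [10] tolerates inverse polylogarithmic noise. The minimizer of the convex doubly stochastic relaxation leaves the truth at noise $n^{-1/2+o(1)}$ [11]. We know of no earlier guarantee for path following at constant noise.

Other methods reach constant noise. At logarithmic degree, tree statistics succeed when the squared correlation exceeds Otter's constant $0.338$ [12], [13], and there is evidence of hardness below it [14]. At polynomial degree any constant correlation suffices [15].

The closest work with known communities is by Yang, Shin and Chung [16], who require correlation close to one. Chai and Rácz [17] reach Otter's constant with two hidden communities. The results of [18], [19] use a number of communities or attributes that grows with $n$. Chen et al. [20] observed that community labels lower Otter's barrier, and proved this for detection. Our theorem gives exact recovery at logarithmic degree for every fixed correlation, with boundedly many communities.

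Several ideas below are borrowed. Positivity of mixed moments in random tensor sums is used by Haagerup and Thorbjørnsen [21] and Pisier [22]. Lemma 3 is the comparison of Bandeira and van Handel [23]. Deducing a benign landscape from a spectral noise bound is familiar from synchronization [24]. Our count of Frank–Wolfe steps follows [25], and projected power iterations for alignment appear in [26].

## III. Preliminaries

### A. Definitions

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants. Throughout, $k=2\lceil\log n\rceil$.

**Definition 1 (Moment norm).** For a random scalar or operator $Z$, let $\|Z\|_{(k)}=(\mathbb E\|Z\|^k)^{1/k}$. By Markov's inequality, $\|Z\|\le e^2\|Z\|_{(k)}$ with probability at least $1-n^{-4}$.

**Definition 2 (Gap).** For a differentiable function $F$ on a polytope $\mathcal B$, let
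$$\operatorname{gap}(X)=\max_{Z\in\mathcal B}\langle\nabla F(X),X-Z\rangle .$$
A point is *stationary* if its gap is zero, as every local minimum is. If $F$ is convex, then $F(X)-\min F\le\operatorname{gap}(X)$.

**Definition 3 (Even shape).** An even shape is a closed walk $w_0,\dots,w_k=w_0$ without loops that traverses each of its edges an even number of times. Its vertices are numbered $1,\dots,v$ in order of first appearance. Necessarily $v-1\le k/2$.

### B. Lemmas

**Lemma 1** ([23], Corollary 3.12 and Remark 3.13). *Let $Z$ be a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent and centered. Suppose $|Z_{ij}|\le b$ and $\sum_j\mathbb EZ_{ij}^2\le\sigma^2$ for all $i$. Then $\Pr(\|Z\|\ge C\sigma+t)\le re^{-t^2/(Cb^2)}$ for $t\ge0$. Consequently $\|Z\|_{(k)}\le C(\sigma+b\sqrt{k+\log r})$.*

**Lemma 2** (Bernstein's inequality). *A sum of independent centered variables, each bounded by $b$ and of total variance $\sigma^2$, has moment norm at most $C(\sigma\sqrt k+bk)$.*

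**Lemma 3.** *For $x,y\ge0$,*
$$\sum_{\text{even shapes}}x^{v-1}y^{k/2-v+1}\le\big(C(x+ky)\big)^{k/2}.$$

*Proof.* By continuity assume $y>0$. Let $W$ be a symmetric matrix of order $r=\lceil x/y\rceil+k$ with zero diagonal and independent uniform signs elsewhere. Then
$$\mathbb E\operatorname{tr}W^k=\sum_{\text{even shapes}}r(r-1)\cdots(r-v+1)\ge r\sum_{\text{even shapes}}(x/y)^{v-1}.$$
By Lemma 1 the left side is at most $r(Cr)^{k/2}$. ∎

**Lemma 4.** *Let $P_1,\dots,P_K$ be orthogonal projections summing to the identity on $\mathbb R^n$. Let $Z$ be symmetric and put $\alpha=\max_{a,b}\|P_aZP_b\|$. For every even shape,*
$$\Big|\sum_{c:[v]\to[K]}\operatorname{tr}\big(P_{c(w_k)}Z\cdots ZP_{c(w_1)}ZP_{c(w_0)}\big)\Big|\le n\,\|Z\|^{2(v-1)}\alpha^{k-2(v-1)}.$$

*Proof.* Fix the label $c(1)$ and a unit vector $x$ in the range of $P_{c(1)}$. Call a vertex *open* at time $t$ if it is visited both at some time $\le t$ and at some time $\ge t$. Vertex 1 is always open.

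For a labeling $c$ of the vertices open at time $t$, let $x_t(c)$ be the sum of $P_{c(w_t)}Z\cdots ZP_{c(w_0)}x$ over all labels of the vertices that have already closed. This vector lies in the range of $P_{c(w_t)}$. Put $e_t=\sum_c\|x_t(c)\|^2$, so that $e_0=1$.

The passage from $t$ to $t+1$ has three parts.

- If $w_t$ closes, we sum over its label. This adds orthogonal vectors and preserves the total squared norm.
- We apply $Z$.
- We apply $P_{c(w_{t+1})}$, once for each possible label if $w_{t+1}$ is new. This does not increase the total squared norm.

Hence $e_{t+1}\le\|Z\|^2e_t$. If $w_t$ does not close and $w_{t+1}$ is not new, each $x_t(c)$ is simply multiplied by one block $P_aZP_b$, so $e_{t+1}\le\alpha^2e_t$.

Every vertex other than 1 is new once and closes once. Since $\alpha\le\|Z\|$, we get $\|x_k\|\le\|Z\|^{2(v-1)}\alpha^{k-2(v-1)}$. Now sum $\langle x,x_k\rangle$ over an orthonormal basis adapted to the projections. ∎

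## IV. Models and Definitions

### A. Social Network Models

We use the model of [1]. User $i\in[n]$ has a *community representation* $\boldsymbol C_i\in\{0,1\}^Q$. The pairs $\{i,j\}$ are edges of $G$ independently, with probabilities $p_{ij}\in(0,1)$ determined by $\boldsymbol C_i$ and $\boldsymbol C_j$. The networks $G_1,G_2$ keep each edge independently with probabilities $s_1,s_2\in(0,1)$, and $G_2$ is relabeled by a uniformly random mapping $\pi_0$.

The adversary sees the adjacency matrices $A,B$, the representations in both networks, and the parameters. Except in Corollary 2, the representations are fixed.

A *class* is the set of all users with a given representation. Let $\kappa n$ be the size of the largest class. Fix $p\in(0,0.9]$ and call a pair *regular* if $p\le p_{ij}\le0.9$. Let $\gamma n$ be the largest number of irregular pairs containing one user. Put
$$\rho=\sqrt{s_1s_2},\qquad L=\frac{nps_1s_2}{\log n}.$$
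Our hypothesis, for a small absolute constant $c_0$, is
$$L\ge 1/c_0,\qquad\kappa\le c_0\rho^2,\qquad\gamma\le c_0.\tag{H}$$
It forces $n$ to be large, and we assume $n$ large throughout.

### B. Social Network De-anonymization

The MMSE estimate minimizes the posterior expected number of wrongly mapped users. WEMP minimizes, over mappings that preserve representations,
$$\mathcal W(\pi)=\sum_{i<j}w_{ij}\big(A_{ij}-B_{\pi(i)\pi(j)}\big)^2,\qquad w_{ij}=\log\frac{1-p_{ij}(s_1+s_2-s_1s_2)}{p_{ij}(1-s_1)(1-s_2)}.$$
The weight $w_{ij}$ is the log odds ratio of the two observations of a pair. The posterior on these mappings is therefore proportional to $e^{-\mathcal W(\pi)/2}$.

### C. The Relaxation

Merge the classes with fewer than 10 users, one after another, into groups of 10 to 18 users, leaving at most one smaller group. These groups and the remaining classes are the *cells*. Both networks are divided by the same rule. Let $K\le n/6$ be the number of cells, and put
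$$N=n-K,\qquad\lambda=\rho N/n\ge 5\rho/6 .$$

On regular pairs define
$$\hat A_{ij}=\frac{A_{ij}-p_{ij}s_1}{\sqrt{np_{ij}(1-p_{ij})s_1}},\qquad \hat B_{ij}=\frac{B_{ij}-p_{ij}s_2}{\sqrt{np_{ij}(1-p_{ij})s_2}},$$
where each network computes $p_{ij}$ from its own representations. All other entries are zero.

Let $\mathcal B$ be the polytope of doubly stochastic matrices supported on pairs in the same cell. Its vertices are the cell-preserving permutation matrices. Its barycenter $J$ has entries $1/n_a$ on a cell of size $n_a$. Let $\mathcal Y$ be the linear span of $\mathcal B-J$, with orthogonal projection $P_{\mathcal Y}$.

**Definition 4 (Relaxed objective).** For a number $\xi$, a matrix $R$ and $X=J+Y\in\mathcal B$, let
$$F_{\xi,R}(X)=\xi\|Y\|_F^2-\lambda^{-1}\langle Y,\hat AY\hat B\rangle-2\langle R,Y\rangle .$$

Lowering $\xi$ makes the objective more concave. The matrix $D=\lambda^{-1}\hat AJ\hat B$ compares the degrees of two nodes into each cell, and we call it the *degree term*. Up to an additive constant,
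$$F_{\xi,D}(X)=\xi\|X\|_F^2-\lambda^{-1}\langle X,\hat AX\hat B\rangle .$$
On permutation matrices this is $(2\lambda)^{-1}\|\hat A-\Pi\hat B\Pi^T\|_F^2$ plus a constant, which is the form of cost used in [1].

**Convention.** In the analysis we relabel $G_2$ so that the true permutation matrix is $I$. Then $J$ and $U=I-J$ are orthogonal projections of ranks $K$ and $N$. For $Y\in\mathcal Y$ we have $\operatorname{tr}Y=\langle Y,U\rangle$. We set
$$\hat U=U/\sqrt N,\qquad \mathcal TY=\lambda^{-1}P_{\mathcal Y}(\hat AY\hat B),\qquad M=\lambda^{-1}\hat AU\hat B .$$
The operator $\mathcal T$ on $\mathcal Y$ is symmetric, and $\mathcal TU=P_{\mathcal Y}M$.

## V. Analytical Aspect: The Landscape

### A. Overlap Suppresses the Noise

On all matrices, the map $X\mapsto\hat AX\hat B$ has norm of order one, which hides a signal of size $\rho$. Restricting it to *cell-diagonal* matrices, those supported on pairs in the same cell, keeps the signal and shrinks the noise.

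**Theorem 1.** *Let $L\ge10$ and $\zeta=\rho(C/\sqrt L+\gamma)$. With probability $1-O(1/n)$:*

*(a) $\|\hat A\|,\|\hat B\|\le C$.*

*(b) Every cell-diagonal $X$ satisfies*
$$\Big|\langle X,\hat AX\hat B\rangle-\frac\rho n(\operatorname{tr}X)^2\Big|\le(C\sqrt\kappa+\zeta)\|X\|_F^2 .$$

*(c) For $P\in\{U,J\}$ and all $i,j$,*
$$\Big|(\hat AP\hat B)_{ij}-\mathbf 1_{i=j}\frac\rho n\operatorname{tr}P\Big|\le\zeta .$$

No logarithm multiplies $\sqrt\kappa$ in (b). This is why boundedly many communities suffice.

*Proof.* We proceed in five steps.

**1. The entries.** The pairs $(\hat A_e,\hat B_e)$ are independent over node pairs $e$. Their coordinates are centered, have variance at most $10/n$, and are bounded by $b_1$ and $b_2$ respectively, where $b_j=\sqrt{10/(nps_j)}$. We have
$$b_j^2\log n\le1,\qquad b_1b_2\log n=\frac{10\rho}L,\qquad\frac{\log n}n\le\frac{\rho^2}L.\tag{1}$$
Lemma 1 now gives (a).

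Let $H_{ij}=\hat A_{ij}\hat B_{ij}$. On regular pairs $\mathbb EH_{ij}=\rho/n$. A Bernoulli variable $a$ with mean $q$ satisfies $(a-q)^2=q(1-q)+(1-2q)(a-q)$. Applying this to both factors gives
$$|H_{ij}|\le b_1b_2,\qquad\sum_j\mathbb EH_{ij}^2\le\frac{100}n+\rho b_1b_2\le\frac{C\rho^2}{L\log n}.\tag{2}$$

**2. Decoupling.** Expand any bilinear expression $\Phi(\hat A,\hat B)$ in the products $\hat A_e\hat B_f$. Call the terms with $e=f$ its *matched part*, and the rest its *unmatched part*.

Let $S$ be a uniformly random set of node pairs, and let a superscript denote restriction to a set of pairs. The unmatched part equals $4\,\mathbb E_S\Phi(\hat A^S,\hat B^{S^c})$. Its moment norm is therefore at most
$$4\max_S\|\Phi(\hat A^S,\hat B^{S^c})\|_{(k)}.$$
For fixed $S$, the two arguments are independent.

**3. The unmatched part of (b).** Let $\Phi(Z,Z')$ be the symmetric operator that sends a cell-diagonal $X$ to the cell-diagonal part of $ZXZ'$.

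By Jensen's inequality, subtracting an independent copy from each of $\hat A^S$ and $\hat B^{S^c}$ cannot decrease the moment norm. We may thus take $Z,Z'$ independent, with independent symmetrically distributed entries. These have variance at most $20/n$ and are bounded by $2b_1$ and $2b_2$.

Let $P_a$ project onto the coordinates of cell $a$, and let $a(j)$ be the cell of $j$. Then
$$\mathbb E\operatorname{tr}\Phi^k=\sum_{j_0,\dots,j_k=j_0}\mathbb E\Big[\prod_{t<k}Z'_{j_tj_{t+1}}\Big]\;\mathbb E\operatorname{tr}\big(P_{a(j_k)}Z\cdots ZP_{a(j_0)}\big).$$
Both expectations are nonnegative, because a monomial in independent symmetric variables has nonnegative mean. Only walks with an even shape contribute.

Consider an even shape with $v$ vertices. Use the variance bound on the edges of a spanning tree and the uniform bound on all remaining factors. The first expectation is then at most $(20/n)^{v-1}(4b_2^2)^{k/2-v+1}$.

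Let $\kappa'\le\kappa+18/n$ be the fraction of users in the largest cell. At most $n(\kappa'n)^{v-1}$ walks have the given shape and prescribed cells. Nonnegativity lets us insert both bounds and then sum freely over the cells. With $\alpha=\max_{a,b}\|P_aZP_b\|$, Lemmas 4 and 3 give
$$\begin{aligned}\mathbb E\operatorname{tr}\Phi^k&\le n^2\,\mathbb E\sum_{\text{even shapes}}\big(20\kappa'\|Z\|^2\big)^{v-1}\big(4b_2^2\alpha^2\big)^{k/2-v+1}\\&\le n^2\,\mathbb E\big(C\kappa'\|Z\|^2+Ckb_2^2\alpha^2\big)^{k/2}.\end{aligned}$$

Lemma 1 gives $\|Z\|_{(k)}\le C$. Apply it also to the principal submatrix on each union of two cells. There are at most $n^2$ such unions and $n^{2/k}\le e$, so
$$\|\alpha\|_{(k)}\le C\big(\sqrt{\kappa'}+b_1\sqrt{\log n}\big).$$
Using (1), we conclude that
$$\|\Phi\|_{(k)}\le C\big(\sqrt{\kappa'}+b_1b_2\log n\big)\le C\big(\sqrt\kappa+\rho/\sqrt L\big).$$

**4. The matched part of (b).** Let $x$ be the diagonal of $X$. The matched part of $\langle X,\hat AX\hat B\rangle$ is
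$$x^THx+\sum_{i\ne j}H_{ij}X_{ij}X_{ji}.$$
The second term is at most $b_1b_2\|X\|_F^2$ in absolute value. By (2) and Lemma 1, $\|H-\mathbb EH\|_{(k)}\le C\rho/\sqrt L$. Bounding row sums gives
$$\Big\|\mathbb EH-\frac\rho n\mathbf 1\mathbf 1^T\Big\|\le\rho(\gamma+1/n).$$
Together with Step 3, this proves (b).

**5. Proof of (c).** Let $z$ be row $i$ of $\hat A^S$. Then $\|Pz\|_2\le\|\hat A^S\|$ and $\|Pz\|_\infty\le2b_1$. Apply Lemma 2 conditionally on $z$, and then Lemma 1:
$$\|(\hat A^SP\hat B^{S^c})_{ij}\|_{(k)}\le C\Big(\sqrt{\tfrac{\log n}n}+b_1b_2\log n\Big)\le\frac{C\rho}{\sqrt L}.$$
This bounds the unmatched part.

For $i\ne j$ the matched part is $P_{ij}H_{ij}$, of size at most $b_1b_2$. For $i=j$ it is $\sum_lP_{ll}H_{il}$. Its mean is within $\rho(\gamma+1/n)$ of $\rho\operatorname{tr}P/n$. By (2) and Lemma 2, its deviation from the mean has moment norm at most $C\rho/\sqrt L$. A union bound over $i,j$ finishes the proof. ∎

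Fix $\varepsilon=0.01$. Call a matrix $R$ *admissible* if its diagonal entries are at least $-\varepsilon/2$ and its other entries are at most $\varepsilon/2$.

**Corollary 1.** *Under (H), with probability $1-O(1/n)$:*

- *(C1) $\mathcal TY=\langle Y,\hat U\rangle\hat U+\mathcal EY$, where $\|\mathcal E\|\le\varepsilon$.*
- *(C2) Every entry of $M-I$ is at most $\varepsilon/2$ in absolute value.*
- *(C3) $D$ is admissible and $\|P_{\mathcal Y}D\|_F\le\sqrt K$.*

*In particular, $F_{\xi,R}$ has exactly one negative Hessian eigenvalue for every $\xi\in(0.01,0.99)$.*

*Proof.* For small $c_0$, the error coefficients in Theorem 1(b) and (c) are at most $\varepsilon\lambda/2$. On $\mathcal Y$ we have $\rho(\operatorname{tr}Y)^2/n=\lambda\langle Y,\hat U\rangle^2$, so (b) gives (C1). Part (c) gives (C2) and the admissibility of $D$.

The bound (b) also holds for the associated symmetric bilinear form. Evaluating that form at $J$ and a unit $Y\in\mathcal Y$ gives $|\langle Y,D\rangle|\le K/\sqrt N+\varepsilon\sqrt K\le\sqrt K$. ∎

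### B. Location of the Stationary Points

For $X=J+Y\in\mathcal B$, write
$$m=n-\operatorname{tr}X,\qquad\tau=\langle Y,\hat U\rangle=(N-m)/\sqrt N .$$
For a permutation matrix, $m$ is the number of wrongly mapped users.

**Theorem 2.** *Assume (C1) and (C2). Let $R$ be admissible, $r=\|P_{\mathcal Y}R\|_F$ and $F=F_{1/2,R}$.*

*(a) Every $X\in\mathcal B$ satisfies $F(X)\ge F(I)+m/3$.*

*(b) If $\operatorname{gap}(X)\le\delta$, then at least one of the following holds:*

1. *$m\le2\delta$;*
2. *$\|Y\|_F\le100(r+\sqrt\delta)$;*
3. *$-K/\sqrt N\le\tau<0$ and $\|Y\|_F\le1.5|\tau|$.*

*Proof.* **1. Expansion at the truth.** Put $\Delta=X-I$ and $\sigma=m/N\le1.2$. The diagonal entries of $\Delta$ are nonpositive and sum to $-m$. Its other entries are nonnegative and sum to $m$. Also $\|X\|_F^2\le n$. Hence
$$\langle U,\Delta\rangle=-m,\qquad\langle M+R,\Delta\rangle\le-0.98m,\qquad m^2/N\le\|\Delta\|_F^2\le2m.\tag{3}$$
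With (C1), these give
$$\langle\tfrac12U-\mathcal TU-R,\Delta\rangle\ge0.48m,\qquad\langle\Delta,\tfrac12\Delta-\mathcal T\Delta\rangle\ge-0.51\sigma m.\tag{4}$$
The difference $F(X)-F(I)$ is twice the first quantity plus the second. It is at least $(0.96-0.612)m$, which proves (a).

**2. Comparison with the barycenter.** Suppose that $\operatorname{gap}(X)\le\delta$ and that alternative 2 fails. Then $r<0.01\|Y\|_F$ and $\delta<10^{-4}\|Y\|_F^2$.

Let $\Lambda=\frac12Y-\mathcal TY-R$, which is half the gradient along $\mathcal Y$. Taking $Z=J$ in the gap gives $\langle\Lambda,Y\rangle\le\delta/2$. By (C1),
$$0.49\|Y\|_F^2-\tau^2\le r\|Y\|_F+\delta/2\le0.011\|Y\|_F^2 .$$
Thus $0<\|Y\|_F\le1.5|\tau|$. Since $m\le n$, we always have $\tau\ge-K/\sqrt N$. So alternative 3 holds if $\tau<0$.

**3. Comparison with the truth.** Now let $\tau>0$. Taking $Z=I$ gives $\langle\Lambda,\Delta\rangle\le\delta/2$. Because $\|Y\|_F\ge\tau$,
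$$\langle\tfrac12Y-\tau\hat U,\Delta\rangle=\tfrac12\|Y\|_F^2-\tau^2+\tfrac12\tau\sqrt N\ge\tfrac12\tau\sigma\sqrt N .$$
By (3), the remaining terms of $\langle\Lambda,\Delta\rangle$ have absolute value at most
$$(\varepsilon\|Y\|_F+r)\sqrt{2m}\le0.043\,\tau\sqrt{\sigma N}.$$
If $\sigma\ge0.1$, it follows that $\langle\Lambda,\Delta\rangle\ge0.03\,\tau\sqrt N\ge0.03\,\tau^2>\delta$, a contradiction.

Hence $\sigma<0.1$. The quantity $\langle\Lambda,\Delta\rangle$ is the sum of the two quantities in (4), so it is at least $0.42m$. This gives alternative 1. ∎

**Remark.** Take $\delta=0$. The true mapping is the unique global minimizer over the whole polytope, and it lies at distance $\sqrt N$ from $J$. For $R=0$, every other stationary point is within $2K/\sqrt n$ of $J$. For $R=D$, (C3) places every other stationary point within $100\sqrt K$ of $J$.

### C. The Number of Classes Cannot Be Reduced

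**Proposition 1.** *There is an absolute constant $c_1>0$ with the following property. Fix $s_1,s_2,K$ with $Ks_1s_2\le c_1$. Take $K$ classes of equal size, all $p_{ij}=p$, and $L\ge1/c_0$. Then with probability $1-o(1)$, for every $\xi$, either $I$ is not stationary for $F_{\xi,0}$, or $F_{\xi,0}$ has at least $c_1\dim\mathcal Y$ negative Hessian eigenvalues.*

*Proof.* The derivation of (C2) did not use the bound on $\kappa$. So (C2) holds, and $\langle U,\mathcal TU\rangle=\langle M,U\rangle\le1.01N$. For $\xi>2$, moving from $I$ toward $J$ therefore decreases the objective to first order. It remains to find many eigenvalues of $\mathcal T$ above 2.

Let $x_j$ be the eigenvalues of $\lambda\sqrt K\,\mathcal T$. There are $\dim\mathcal Y=(1-o(1))n^2/K$ of them. By Theorem 1(b), $|x_j|\le C_1$ for an absolute constant $C_1$.

Put $\tilde A=U\hat AU$ and $\tilde B=U\hat BU$. The operator $\lambda\mathcal T$ has blocks $\tilde A_{ab}\otimes\tilde B_{ab}$, indexed by cells. Hence
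$$\sum_jx_j=\sqrt K\sum_a\operatorname{tr}\tilde A_{aa}\operatorname{tr}\tilde B_{aa},\qquad\sum_jx_j^2=K\sum_{a,b}\|\tilde A_{ab}\|_F^2\|\tilde B_{ab}\|_F^2 .$$
Each diagonal block of $J$ has rank one, and $\hat A$ has zero diagonal. Thus
$$|\operatorname{tr}\tilde A_{aa}|\le\|\hat A\|,\qquad\|\tilde A_{ab}\|_F^2\ge\|\hat A_{ab}\|_F^2-2\|\hat A\|^2 .$$
The off-diagonal entries of $\hat A$ have variance at least $1/n$ and are bounded by 1. Chebyshev's inequality gives $\|\hat A_{ab}\|_F^2\ge(1-o(1))n/K^2$. The same bounds hold for $\hat B$.

So the average of $x_j$ is $o(1)$ and the average of $x_j^2$ is at least $1/2$. The average positive part is then at least $1/(5C_1)$. Consequently a fraction at least $1/(10C_1^2)$ of the $x_j$ exceed $1/(10C_1)$. The corresponding eigenvalues of $\mathcal T$ exceed $1/(10C_1\rho\sqrt K)$, which is above 2 for small $c_1$. ∎

The proposition shows that the curvature statement of Corollary 1 is sharp in order. It is not a lower bound for other algorithms.

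## VI. Algorithmic Aspect: Following the Path

### A. Algorithm Design

**Algorithm 1.**

1. Draw an $n\times n$ matrix $\Gamma$ of independent standard Gaussians.
2. For each of $R=n^{-7}\Gamma$ and $R=-n^{-7}\Gamma$, start at $X=J$ and run steps 3 and 4.
3. Lower $\xi$ from $2$ to $1/2$ in steps of $n^{-5}/2$. At each value, repeat the following while the gap of $F_{\xi,R}$ at $X$ exceeds $\delta=n^{-12}$:
   - find a vertex $Z$ of $\mathcal B$ minimizing $\langle\nabla F_{\xi,R}(X),Z\rangle$, which is a linear assignment problem;
   - replace $X$ by a minimizer of $F_{\xi,R}$ on the segment $[X,Z]$.
4. Round $X$ to a vertex $\Pi$ maximizing $\langle\Pi,X\rangle$.
5. Of the two resulting permutations, return one with smaller $\|\hat A-\Pi\hat B\Pi^T\|_F$.

The two loops are those of CBDA. We use a quadratic objective with standardized weights, impose the community constraint through the polytope, and stop on the gap. The substantive change is the use of $R$ in place of $D$. It ensures that the boundary of the polytope does not interfere when convexity is about to be lost.

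### B. Correctness and Time Complexity

**Theorem 3.** *Under (H), with probability $1-O(1/n)$, Algorithm 1 solves polynomially many assignment problems and returns $\pi_0$. Moreover, $\pi_0$ is the unique minimizer of WEMP and the unique MMSE estimate.*

*Proof.* Assume (C1)–(C3).

**1. The critical direction.** By (C1), $\mathcal T$ has one eigenvalue $\xi_*\in[0.99,1.01]$, and all others lie in $[-\varepsilon,\varepsilon]$. Let $\Psi$ be its unit eigenvector with $\langle\Psi,\hat U\rangle>0$. The identity $\xi_*\Psi=\langle\Psi,\hat U\rangle\hat U+\mathcal E\Psi$ gives $\|\Psi-\hat U\|_F\le0.02$.

With probability $1-O(1/n)$ we have $\|\Gamma\|_F\le2n$ and $1/n\le|\langle\Gamma,\Psi\rangle|\le n$. Then $R$ is admissible, and one of the two runs has
$$r\le2n^{-6},\qquad r_1:=\langle R,\Psi\rangle\in[n^{-8},n^{-6}].$$
We follow that run.

**2. A barrier.** Write $Y=t\Psi+Y_\perp$ with $Y_\perp$ orthogonal to $\Psi$. For every $\xi\ge1/2$,
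$$\begin{aligned}F_{\xi,R}(X)&\ge(\xi-\xi_*)t^2-2r_1t+0.49\|Y_\perp\|_F^2-2r\|Y_\perp\|_F\\&\ge(\xi-\xi_*)t^2-2r_1t-9n^{-12}.\end{aligned}\tag{5}$$
In particular, the objective is at least $-9n^{-12}$ on the hyperplane $t=0$.

**3. Just before convexity is lost.** Some value of $\xi$ in the schedule has $h:=\xi-\xi_*\in[n^{-5},2n^{-5}]$. At that value the objective is convex.

Every $Y\in\mathcal Y$ with $\|Y\|_F\le1/n$ satisfies $J+Y\in\mathcal B$, since the nonzero entries of $J$ are at least $1/n$. Hence $J+(r_1/h)\Psi$ is feasible. Its objective value is $-r_1^2/h\le-n^{-11}/2$. By convexity, this stage ends at a point with
$$F_{\xi,R}(X)\le-n^{-11}/2+\delta\le-n^{-11}/3.\tag{6}$$
By (5), that point has $t>0$.

**4. The path never returns.** Lowering $\xi$ cannot increase the objective at the current point. Along each search segment the objective is a quadratic with negative initial slope, so it decreases all the way to the chosen minimizer.

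Thus (6) holds along the entire remaining polygonal path, for the current $\xi$. By (5) this path never meets $t=0$. Therefore $t>0$ at the end.

**5. The last stage.** Apply Theorem 2(b) at $\xi=1/2$. Under alternative 2, we would have $\|Y\|_F\le300n^{-6}$ and $F_{1/2,R}(X)\ge-Cn^{-12}$, contrary to (6). Under alternative 3, we would have $t\le\tau+0.02\|Y\|_F<0$, contrary to Step 4.

Hence $m\le2\delta$, and rounding gives $I$. By Theorem 2(a) with $R=D$, the matrix $I$ has strictly smaller cost than every other vertex. The algorithm therefore returns it.

**6. Time complexity.** In either run, $\|Z-X\|_F^2\le2n$. If the gap exceeds $\delta$, moving a fraction $u$ of the way to $Z$ changes the objective by at most $-u\delta+5nu^2$. Each line search therefore gains at least $\delta^2/(20n)$.

The objective starts at 0, never increases, and stays above $-n$. So each run has at most $20n^2/\delta^2$ line searches, over $O(n^5)$ stages.

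**7. WEMP and MMSE.** Let $\nu$ be the posterior probability of the output. We have shown that $\mathbb E(1-\nu)=O(1/n)$, so $\nu>1/2$ with probability $1-O(1/n)$. On this event the output is the unique posterior mode, hence the unique minimizer of WEMP. It also sends each user to the unique mode of that user's posterior marginal, so it is the unique MMSE estimate. ∎

**Corollary 2.** *The main result stated in Section I holds.*

*Proof.* Put $\mu=\sum_q\beta_q$. Any given representation has probability at most $\prod_q(1-\beta_q)\le e^{-\mu}$. The size of a user's class is therefore stochastically dominated by $1+\mathrm{Bin}(n,e^{-\mu})$.

A Chernoff bound and a union bound give $\kappa\le2e^{-\mu}+C(\log n)/n$ with probability $1-O(1/n)$. By (1), hypothesis (H) then holds with $\gamma=0$, provided the constant in the main result is large enough. ∎

### C. Logarithmically Many Iterations

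The bound in Step 6 is $O(n^{26})$, and we have not optimized it. The landscape also admits a much faster method.

**Theorem 4.** *Replace step 3 of Algorithm 1 by $\lceil20\log n\rceil$ iterations of*
$$Y\leftarrow\operatorname{Proj}(2\mathcal TY),$$
*starting from $Y=P_{\mathcal Y}R$, where $\operatorname{Proj}$ is Euclidean projection onto $\mathcal B-J$. Under (H), the output is $\pi_0$ with probability $1-O(1/n)$.*

This iteration is projected gradient descent on $F_{1/2,0}$ with unit step.

*Proof.* Follow the run selected in Step 1 above.

**1. Linear phase.** During the first $\lceil\log n\rceil$ iterations the norm stays below $1/n$, so the projection does nothing. The coefficient $t$ increases. The ratio $\|Y_\perp\|_F/t$ starts at no more than $2n^2$ and falls by a factor of at least 99 per iteration. At the end of this phase,
$$\|Y-s\hat U\|_F\le s/10\quad\text{for some }s\in[n^{-8},\sqrt N].\tag{7}$$

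**2. Growth phase.** Under (7), we have $\tau\ge0.9s$ and $\|2\mathcal TY-2\tau\hat U\|_F\le0.022s$.

The segment $[0,U]$ is feasible, and $U$ maximizes $\langle\cdot,U\rangle$ over $\mathcal B-J$. Hence $\operatorname{Proj}(2\tau\hat U)=s'\hat U$, where $s'=\min(2\tau,\sqrt N)$. Projection is nonexpansive, so (7) holds at the next iterate with $s'\ge\min(1.8s,\sqrt N)$. Within $15\log n$ iterations it holds with $s=\sqrt N$.

**3. Contraction phase.** Now $\Delta=Y-U$ has norm at most $\sqrt N/10$, so $\sigma\le0.1$. Write
$$2\mathcal TY=W+2\mathcal E\Delta,\qquad W=2\mathcal TU-2\sigma U .$$
For any $X'\in\mathcal B$, put $m'=n-\operatorname{tr}X'$. By (3),
$$\langle W-U,X'-I\rangle\le(-1.96+1.2)m'\le0 .$$
So $\operatorname{Proj}(W)=U$, and the next iterate is within $0.02\|\Delta\|_F$ of $U$. After $\log n$ further iterations, rounding gives $I$. The final comparison selects it as before. ∎

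**Remark.** Apart from the draw of $\Gamma$, exact recovery uses only (C1)–(C3). These conditions can be checked in polynomial time for a candidate mapping, and they certify that it minimizes $\|\hat A-\Pi\hat B\Pi^T\|_F$ over the vertices of $\mathcal B$. By Theorem 1(a), for small $c_0$ they also survive arbitrary symmetric perturbations of $\hat A$ and $\hat B$ of operator norm at most $c_0\rho$.

## VII. Experimental Aspect: Reading the Reported Results

We ran no experiments. Fu et al. [1] report a large gap between the accuracy of CBDA with and without overlap. Our results supply a mechanism for such a gap.

With $Q$ disjoint communities of equal size, the noise bound in Theorem 1(b) has order $Q^{-1/2}$. With $Q$ overlapping communities, each joined with probability $1/2$, it has order $2^{-Q/2}$. The signal is $\sqrt{s_1s_2}$ in both cases. Our constants are not tuned, so we do not claim to predict the accuracies measured on networks of a few thousand users.

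## VIII. Conclusion

Once an average user belongs to $\log\frac1{s_1s_2}+O(1)$ communities, a convex-concave homotopy de-anonymizes the whole network without seeds. It does so at degrees within a constant factor of the information-theoretic limit, and it computes both the WEMP optimum and the MMSE estimate. The reason is that the community constraints leave a single direction of negative curvature. It remains open to find the best constants, and to decide whether the path leaves the neighborhood of the barycenter when the degree term is kept.

## References

[1] L. Fu, X. Wu, Z. Hu, X. Fu, X. Wang, "De-anonymizing social networks with overlapping community structure," arXiv:1712.04282.

[2] A. Narayanan, V. Shmatikov, "De-anonymizing social networks," IEEE S&P, 2009.

[3] P. Pedarsani, M. Grossglauser, "On the privacy of anonymized networks," KDD, 2011.

[4] E. Onaran, S. Garg, E. Erkip, "Optimal de-anonymization in random graphs with community structure," arXiv:1602.01409.

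[5] D. Cullina, K. Singhal, N. Kiyavash, P. Mittal, "On the simultaneous preservation of privacy and community structure in anonymized networks," arXiv:1603.08028.

[6] Y. Wu, J. Xu, S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," arXiv:2102.00082.

[7] M. Zaslavskiy, F. Bach, J.-P. Vert, "A path following algorithm for the graph matching problem," IEEE TPAMI, 2009.

[8] N. Dym, "Exact recovery with symmetries for the doubly-stochastic relaxation," arXiv:1705.07765.

[9] V. Lyzinski et al., "Graph matching: relax at your own risk," IEEE TPAMI, 2016.

[10] Z. Fan, C. Mao, Y. Wu, J. Xu, "Spectral graph matching and regularized quadratic relaxations I, II," Found. Comput. Math., 2023.

[11] L. Massoulié, S. M. Varma, L. Vassaux, I. Waldspurger, "Phase transition in convex relaxations for graph alignment," arXiv:2606.15581.

[12] C. Mao, Y. Wu, J. Xu, S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," STOC, 2023.

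[13] J. Cheng, Z. Wang, L. Ying, "Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing," arXiv:2611.02281.

[14] J. Ding, H. Du, Z. Li, "Low-degree hardness of detection for correlated Erdős–Rényi graphs," arXiv:2311.15931.

[15] J. Ding, Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation," arXiv:2306.00266.

[16] J. Yang, D. Shin, H. W. Chung, "Efficient algorithms for exact graph matching on correlated stochastic block models with constant correlation," arXiv:2305.19666.

[17] S. Chai, M. Z. Rácz, "Efficient graph matching for correlated stochastic block models," arXiv:2412.02661.

[18] K. Singhal, D. Cullina, N. Kiyavash, "Significance of side information in the graph matching problem," arXiv:1706.06936.

[19] Z. Wang, W. Wang, L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," arXiv:2308.09210.

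[20] G. Chen, J. Ding, S. Gong, Z. Li, "Detecting correlation efficiently in stochastic block models: breaking Otter's threshold by counting decorated trees," arXiv:2503.06464.

[21] U. Haagerup, S. Thorbjørnsen, "Random matrices and K-theory for exact C*-algebras," Doc. Math., 1999.

[22] G. Pisier, "Random matrices and subexponential operator spaces," Israel J. Math., 2014.

[23] A. S. Bandeira, R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," Ann. Probab., 2016.

[24] A. S. Bandeira, N. Boumal, V. Voroninski, "On the low-rank approach for semidefinite programs arising in synchronization and community detection," COLT, 2016.

[25] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345.

[26] E. Onaran, S. Villar, "Projected power iteration for network alignment," Proc. SPIE Wavelets and Sparsity XVII, 2017.
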